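\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem*{thm}{Theorem}
\newtheorem*{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cQ}{\mathcal{Q}}

\begin{document}

\title{Level curvature at the soft edge: from GUE to random band matrices and the threshold $N^{17/18}$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The curvature of an energy level is its second-order response to a perturbation. At the soft edge of
the GUE spectrum it fluctuates on the scale $N^{-1/3}$, with a distribution investigated in
[Y.V. Fyodorov, arXiv:1108.0950]. We show by an example that this behaviour does not extend to all
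ensembles with Tracy-Widom statistics and extended eigenvectors. We consider the largest eigenvalue of
one-dimensional complex Gaussian block band matrices with block size $n\gg N^{5/6}$, where the
Tracy-Widom law holds. The perturbation $W$ is bounded, has traceless diagonal blocks, and satisfies
$\Tr W^2=N$. If $n\gg N^{17/18}$, the curvature has the GUE limit law for every such $W$. The exponent
cannot be lowered. For an explicit $W$ with all eigenvalues of order one, the GUE law is convolved with
a Gaussian when $n$ is proportional to $N^{17/18}$, and for $N^{5/6}\ll n\ll N^{17/18}$ it is replaced
by a Gaussian of the larger width $N^{5/2}/n^3$. The main step is a central limit theorem for the
intensity profile of the extreme eigenvector, valid for all $n\gg N^{5/6}$. Its covariance is governed
by the inverse cube of the Laplacian.
\end{abstract}

\section{Introduction}

Let $N=nL$, and split $\mathbb{C}^N$ into $L$ consecutive blocks of dimension $n$, with projections
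$P_1,\ldots,P_L$. Let $H$ be the centred Gaussian Hermitian matrix with
\begin{equation}\label{model}
\E H_{ij}H_{kl}=\delta_{il}\delta_{jk}\frac{S_{ab}}{n}\quad(i\in\mbox{block }a,\ j\in\mbox{block }b),
\qquad S=1-D,\quad D=\tfrac14\nabla^*\nabla ,
\end{equation}
where $(\nabla f)_a=f_{a+1}-f_a$ for $1\le a<L$. Thus $H$ is a band matrix of width of order $n$, and
$L=1$ is the Gaussian Unitary Ensemble (GUE). The matrix $S$ is stochastic. The Laplacian $D$ has
eigenvalues $\sin^2(\pi k/2L)$ and eigenvectors $\cos(\pi k(a-\frac12)/L)$, $0\le k<L$. Denote the
eigenvalues of $H$ by $\lambda_1>\lambda_2>\ldots$ and its unit eigenvectors by $u_1,u_2,\ldots$.
Throughout the paper
\begin{equation}\label{K}
K=N/L^6\to\infty,\qquad\mbox{that is,}\qquad n/N^{5/6}\to\infty .
\end{equation}
In this range the points $\zeta_j=N^{2/3}(\lambda_j-2)$ have the same limit as for GUE, and in
particular $\zeta_1$ obeys the Tracy-Widom law \cite{TW}. The threshold $N^{5/6}$ was established by
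Sodin \cite{Sodin} for unimodular entries. The model (\ref{model}) is covered by a theorem of Liu and
Zou \cite{LZ}.

Now perturb $H$ to $H+\varepsilon W$, with $W$ a fixed Hermitian matrix. The coefficient of
$\varepsilon^2$ in the largest eigenvalue is its level curvature
\begin{equation}\label{curv}
\cC=\langle u_1|WGW|u_1\rangle,\qquad G=\sum_{j\ge2}\frac{|u_j\rangle\langle u_j|}{\lambda_1-\lambda_j}.
\end{equation}
Curvatures in the bulk of the Gaussian ensembles follow the law proposed by Zakrzewski and Delande
\cite{ZD} and derived in \cite{FvO,FS}. Fyodorov \cite{F} took up the soft edge, for invariant ensembles
and for perturbations whose eigenvalues are all of order one. He obtained the GUE distribution averaged
over a window at the edge, and reduced the distribution for the extreme level to an average of a ratio
of characteristic polynomials. With the normalization $\Tr W^2=N$, the relevant variable is
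\[
c_N=N^{1/3}(\cC-1).
\]

Part of the motivation in \cite{F} is the wide validity of the Tracy-Widom law. One may therefore ask
whether the GUE law of $c_N$ holds whenever the edge eigenvalues have GUE statistics and the
eigenvectors are evenly spread. We show that it does not, and we locate the point at which it fails in
the family (\ref{model}). We assume that
\begin{equation}\label{W}
\sup_N\|W\|<\infty,\qquad \Tr W^2=N,\qquad \Tr P_aW=0\quad(1\le a\le L).
\end{equation}
The last condition says that $W$ does not shift one block relative to another. The local strength of
the perturbation and the local intensity of the extreme eigenvector are
\[
s_a=n^{-1}\Tr P_aW^2,\qquad p_a=L\|P_au_1\|^2 .
\]
For $f,g\in\mathbb{R}^L$ we write $(f,g)=\sum_af_ag_a$ and $\overline f=L^{-1}\sum_af_a$, so that
$\overline s=\overline p=1$. Products of vectors are taken componentwise. Finally, put
\begin{equation}\label{sigma}
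\sigma_N^2(f)=L^{-7}\left(f-\overline f,\,(1+S)D^{-3}(f-\overline f)\right)\le2\|f\|_\infty^2 .
\end{equation}

\begin{thm}
Assume (\ref{model}), (\ref{K}) and (\ref{W}), and let $X_N=N^{1/3}(\cC-\overline{sp})$.

(i) The pair $(\zeta_1,X_N)$ converges in law to a pair $(\zeta,X)$ whose law depends neither on the
block sizes nor on $W$. In particular, $X$ is the limit of $c_N$ for GUE.

(ii) One has $\max_a|p_a-1|\to0$ in probability. If $f\in\mathbb{R}^L$ is deterministic and uniformly
bounded, and $\sigma_N(f)\to\sigma$, then
\[
\left(\zeta_1,\ X_N,\ \sqrt K\,(\overline{fp}-\overline f)\right)\Rightarrow(\zeta,X,\sigma Z),
\]
where $Z$ is a standard Gaussian variable independent of $(\zeta,X)$.
\end{thm}

The curvature is therefore the sum of a universal term of size $N^{-1/3}$ and of the mean strength
$\overline{sp}$ felt by the eigenvector, which fluctuates on the scale $K^{-1/2}=N^{5/2}/n^3$. The ratio
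of these scales is
\[
\Lambda_N=N^{1/3}K^{-1/2}=\left(N^{17/18}/n\right)^3 .
\]

\begin{cor}
Under the assumptions of the Theorem:

(a) if $n/N^{17/18}\to\infty$, or if $s\equiv1$, then $c_N\Rightarrow X$;

(b) if $\Lambda_N\to\Lambda\in(0,\infty)$ and $\sigma_N(s)\to\sigma$, then
$c_N\Rightarrow X+\Lambda\sigma Z$;

(c) if $n/N^{17/18}\to0$ and $\sigma_N(s)\to\sigma$, then $c_N/\Lambda_N\Rightarrow\sigma Z$.

\noindent When $\liminf\sigma_N(s)>0$, one has $c_N\Rightarrow X$ if and only if $n/N^{17/18}\to\infty$.
\end{cor}

For a concrete example, take $n$ and $L$ even and let $W$ be diagonal, with
\begin{equation}\label{example}
W_{ii}=(-1)^i\sqrt{3/2}\quad(i\le N/2),\qquad W_{ii}=(-1)^i\sqrt{1/2}\quad(i>N/2).
\end{equation}
This perturbation is generic in the sense of \cite{F}. Here $\sigma_N^2(s)$ is bounded below, and tends
to $17/630$ as $L\to\infty$. For $N^{5/6}\ll n\ll N^{17/18}$ no shift or rescaling of $\cC$ restores the
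GUE law. The window-averaged formula of \cite{F} also fails to extend to this example (Section 3.4).
Our positive statements concern only the extreme level of the Gaussian model (\ref{model}).

In the bulk of disordered metals, long-range fluctuations of eigenfunctions were predicted to give small
corrections to the curvature distribution \cite{YK}. At the edge they turn out to dominate, because they
multiply a mean curvature which is much larger than the universal fluctuations. Part (ii) of the Theorem
also appears to be new. For mean-field matrices, overlaps of edge eigenvectors fluctuate on the scale
$N^{-1/2}$ \cite{EHR}, with a Gaussian limit in the Wigner case \cite{BCLX}. For periodic band matrices
with $n\ge N^{5/6+\epsilon}$, Yang and Yin \cite{YY} proved that edge eigenvectors are flat up to an
error which is some small negative power of $n$. For the model (\ref{model}), part (ii) gives the exact
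order of the error and its limit law. Intensity profiles in the bulk crossover regime are studied in
\cite{GR}.

The paper is arranged as follows. Section 2 derives the exact law of the intensities at finite $N$. It
uses the Kac-Rice formula for eigenpairs, which was applied to the Rosenzweig-Porter model in \cite{FSS}
and to block masses of non-Hermitian band matrices in \cite{Han}. Section 3 proves the Theorem and works
out its limiting cases. The asymptotic estimates are proved in Appendices A and B.

We write $C$ for constants independent of $N$, and $O_P$, $o_P$ for bounds in probability. A vector
$f\in\mathbb{R}^L$ also denotes the corresponding diagonal matrix, and $\hat f=\sum_af_aP_a$. The vector
of ones is $\one$. The trace norm is $\|\cdot\|_1$, the Hilbert-Schmidt norm is $\|\cdot\|_{HS}$, and
$\det'$ is the product of the eigenvalues with one zero eigenvalue omitted.

\section{The extreme eigenvector of a band matrix: general consideration}

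\subsection{The reduced resolvent in a basis adapted to the eigenvector}

Almost surely the spectrum is simple and no eigenvector has a zero coordinate. Indeed, the exceptional
matrices form an algebraic set, which does not contain a generic tridiagonal matrix. Write
$\lambda=\lambda_1$, $u=u_1$, $\psi_a=\|P_au\|$ and $e_a=P_au/\psi_a$. Complete $e_a$ to an orthonormal
basis of block $a$, measurably in $u$. Listing $e_1,\ldots,e_L$ first, we get
\begin{equation}\label{blocks}
H=\begin{pmatrix}A&Y^*\\ Y&H'\end{pmatrix},\qquad A\psi=\lambda\psi,\qquad Y\psi=0 .
\end{equation}
Here $A$ is a tridiagonal $L\times L$ matrix and $H'$ has blocks of size $n-1$. Let
$G'=(\lambda-H')^{-1}$, extended by zero on the span of the $e_a$. The Schur complement
$\cL=\lambda-A-Y^*G'Y$ annihilates $\psi$ and is positive on $\psi^\perp$. Denoting its inverse on
$\psi^\perp$ by $\cL^{-1}$, we have
\begin{equation}\label{schur}
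G=G'+V\cL^{-1}V^*,\qquad V=\begin{pmatrix}1\\ G'Y\end{pmatrix}.
\end{equation}
In particular $0\le G'\le G$, and $G-G'$ has rank less than $L$. We put
\[
g_a=n^{-1}\Tr P_aG,\qquad g_a'=n^{-1}\Tr P_aG'.
\]
If $L=1$, then $p=1$ and $G=G'$. In the rest of this section and in Appendix B we take $L\ge2$.

To remove the zero mode, define the $(L-1)\times L$ matrix $B$ by
\[
(By)_a=t_a^{-1}y_{a+1}-t_ay_a,\qquad t_a=(\psi_{a+1}/\psi_a)^{1/2}.
\]
Its kernel is spanned by $\psi$, and the Cauchy-Binet formula gives
$\det BB^*=\|\psi\|^2/(\psi_1\psi_L)$. A real symmetric tridiagonal matrix $T$ which annihilates $\psi$
and has off-diagonal entries $-m_a$ must equal $B^*\diag(m)B$. Hence
\begin{equation}\label{tri}
{\det}'\,T=\frac{\|\psi\|^2}{\psi_1\psi_L}\prod_am_a .
\end{equation}
This identity holds with any positive vector in place of $\psi$.

Reading $A\psi=\lambda\psi$ row by row shows that $A$ is real. Also $Y=\tilde YB$ for a unique matrix
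$\tilde Y$. Therefore
\begin{equation}\label{M}
\cL=B^*MB,\qquad M=\diag(A_{a,a+1})-\tilde Y^*G'\tilde Y,
\end{equation}
\begin{equation}\label{det}
{\det}'(\lambda-H)=\det(\lambda-H')\,\frac{L\det M}{\sqrt{p_1p_L}} .
\end{equation}

\subsection{Exact distribution of the intensities}

We parametrize the intensities by
\[
\tau_a=\frac{(Sp)_a}{p_a},\qquad\delta_a=\tau_a-1,\qquad\phi=\delta-\overline\delta .
\]
Then $(D+\delta)p=0$, so $p$ is the ground state of the Schr\"odinger operator $D+\phi$, with energy
$-\overline\delta$. By the Perron-Frobenius theorem, $p\mapsto\phi$ is a bijection from
$\{p>0,\ \overline p=1\}$ onto $\one^\perp$.

Let $\PP_{\lambda,\phi}$ be the Gaussian law which $(A,Y)$ has for a \emph{fixed} basis, conditioned on
the two linear constraints in (\ref{blocks}).

\begin{prop}\label{exact}
Given $(\lambda,H')$, the conditional law of $(\phi,A,Y)$ is proportional to
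\begin{equation}\label{law}
e^{-n\cA_\lambda}\,J\,(\det M)^2\,1_{M>0}\ d\phi\ \PP_{\lambda,\phi}(dA,dY),
\end{equation}
where $d\phi$ is the Lebesgue measure on $\one^\perp$ and
\begin{equation}\label{action}
\cA_\lambda=\sum_a\log\tau_a+\frac{\lambda^2}{4}\Big[(\delta,(\tau+S)^{-1}\delta)-\sum_a\delta_a\Big],
\end{equation}
\[
J=\frac{\sqrt{p_1p_L}}{\overline{p^2}}\left[\frac{\det(1+S)}{\det(\tau+S)}\right]^{1/2}\prod_a\tau_a .
\]
\end{prop}

\begin{proof}
Eigenpairs are the zeros of $(H-\lambda)u$ on $\mathbb{R}\times\mathbb{CP}^{N-1}$. This Gaussian field
takes values in $\{y:\operatorname{Im}\langle u|y\rangle=0\}$, of real dimension $2N-1$. At a zero its
derivative is $(\dot\lambda,\dot u)\mapsto-\dot\lambda u+(H-\lambda)\dot u$, with $\dot u\perp u$, and the
modulus of the real Jacobian is ${\det}'(\lambda-H)^2$. The Kac-Rice formula \cite[Ch.~6]{AW} says that
the intensity of the zeros, marked by $H$, is the density of the field at zero times this Jacobian times
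the conditional law of $H$. So the joint law of the top eigenpair and $H$ is
\[
\varphi_u(\lambda u)\,{\det}'(\lambda-H)^2\,1_{H\le\lambda}\ d\lambda\,du\ \PP(dH\,|\,Hu=\lambda u),
\]
where $\varphi_u$ is the density of $Hu$.

For fixed $u$, the matrices $A,Y,H'$ are independent, and by block-unitary invariance their laws do not
depend on $u$. The conditioning does not affect $H'$. Up to a null set, $H\le\lambda$ means that
$H'<\lambda$ and $M>0$. The measure $du$ projects to a multiple of $\prod_ap_a^{n-1}dp$. Up to a
constant, $\varphi_u(\lambda u)$ is the product of three factors.
\begin{itemize}
\item The entries of $Y\psi$ are independent, with variance $\tau_ap_a/N$ in block $a$. This gives
$\prod_a(\tau_ap_a)^{1-n}$.
\item The vector $(\operatorname{Re}A)\psi$ has covariance matrix $\frac1{2n}\psi(\tau+S)\psi$. With
$\xi=(\tau+S)^{-1}\one$, this gives $\prod_ap_a^{-1/2}\det(\tau+S)^{-1/2}e^{-n\lambda^2(\one,\xi)}$.
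\item The vector $(\operatorname{Im}A)\psi\in\psi^\perp$ has covariance matrix
$\frac1{2n}\psi(\tau-S)\psi$. By (\ref{tri}), this gives $\prod_ap_a^{-1/2}\sqrt{p_1p_L}$.
\end{itemize}
Since $(\tau+S)\one=2\cdot\one+\delta$, we have
\begin{equation}\label{xi}
\xi=\tfrac12\one-\tfrac12(\tau+S)^{-1}\delta,\qquad
(\one,\xi)=\tfrac L2+\tfrac14\Big[(\delta,(\tau+S)^{-1}\delta)-\sum_a\delta_a\Big].
\end{equation}
Next, $dp/\prod_ap_a$ is proportional to the Lebesgue measure in $h=\log p$ modulo constants. The
derivative of $h\mapsto\delta$ is $-p^{-1}(\tau-S)p$. Its Jacobian modulo constants is
${\det}'(\tau-S)$, which is proportional to $\overline{p^2}/(p_1p_L)$ by (\ref{tri}) applied with the
vector $p$. Multiplying these factors and using (\ref{det}) gives (\ref{law}).
\end{proof}

We shall need the law of $M$ under $\PP_{\lambda,\phi}$, which follows from Gaussian regression. The
matrices $A$ and $\tilde Y$ are independent. The entry $A_{a,a+1}$ has variance at most $1/n$ and mean
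$\frac\lambda4(t_a^2\xi_a+t_a^{-2}\xi_{a+1})$. The rows of $Y$ are independent centred circular Gaussian
vectors, and for a row $i$ in block $a$,
\[
n\,\E|(Yy)_i|^2=\sum_bS_{ab}|y_b|^2-\frac{|\sum_bS_{ab}\psi_by_b|^2}{\tau_a\psi_a^2}.
\]
Subtract a multiple of $\psi$ from $y$ to make $y_a=0$, and put $j=By$, $j_0=j_L=0$. We find that the
corresponding row of $\tilde Y$ has covariance $\Gamma_a/n$, where, as a quadratic form,
\begin{equation}\label{Gamma}
\Gamma_a[j]=\tfrac14\left(t_a^2|j_a|^2+t_{a-1}^{-2}|j_{a-1}|^2\right)
-\frac{|t_a^3j_a-t_{a-1}^{-3}j_{a-1}|^2}{16\tau_a}.
\end{equation}
Thus the mean of $M$ is the tridiagonal matrix
\begin{equation}\label{Mmean}
M_\phi=\frac\lambda4\diag\left(t_a^2\xi_a+t_a^{-2}\xi_{a+1}\right)-\sum_ag_a'\Gamma_a .
\end{equation}

\section{Curvature distribution at the soft edge}

\subsection{Fluctuations of the intensities}

The information we need about $G$ is collected in the next lemma, which is proved in Appendix A.

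\begin{lem}\label{edge}
(i) One has $\zeta_1=O_P(1)$, $\|H\|=2+O_P(N^{-2/3})$, $\Tr G^2=O_P(N^{4/3})$ and
$\sum_a|g_a-1|=O_P(LN^{-1/3})$.

(ii) Let $\gamma\in\mathbb{C}^N$ be a standard complex Gaussian vector independent of $H$, and put
\[
X_N^0=N^{-2/3}\langle\gamma|\hat s^{1/2}(G-1)\hat s^{1/2}|\gamma\rangle .
\]
Then $(\zeta_1,X_N^0)$ has a limit law $(\zeta,X)$, which depends neither on the block sizes nor on $s$.
\end{lem}

At $\lambda=2$ the terms linear in $\delta$ cancel in (\ref{action}). The quadratic part is
\[
\cQ(\phi)=\tfrac12\left(\phi,D(1+S)^{-1}\phi\right).
\]
Since $\phi\approx-Dp$, this cancellation is the origin of the third power of $D$ in (\ref{sigma}). Let
$\mu$ be the Gaussian probability measure on $\one^\perp$ proportional to $e^{-n\cQ}d\phi$. Appendix B
proves that $\mu$ approximates (\ref{law}) in the whole range (\ref{K}).

\begin{prop}\label{gauss}
The total variation distance between the law of $(\lambda,H',\phi)$ and the product of the law of
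$(\lambda,H')$ with $\mu$ tends to zero. Moreover,
\begin{equation}\label{small}
L^2\|\delta\|_\infty=O_P(K^{-1/2}),\qquad\|p-1\|_\infty=o_P(1),\qquad\Tr(G-G')=o_P(N^{2/3}).
\end{equation}
\end{prop}

Let $f$ be bounded, and let $\tilde f=D^{-1}(f-\overline f)\in\one^\perp$. Then
$\|\tilde f\|\le CL^{5/2}$. Using $Dp=-\delta p$ and (\ref{small}), we obtain
\begin{equation}\label{linear}
\overline{fp}-\overline f=-\frac1L(\tilde f,\phi)-\frac1L\left(\tilde f,\delta(p-1)\right)
=-\frac1L(\tilde f,\phi)+o_P(K^{-1/2}).
\end{equation}
Under $\mu$ the main term is a centred Gaussian variable of variance $\sigma_N^2(f)/K$.

\subsection{Averaging over rotations inside the blocks}

We use the following elementary fact. Let $v_1,\ldots,v_L$ be independent uniform unit vectors in
mutually orthogonal complex subspaces of dimension $d$, with projections $\Pi_a$. For any matrix $T$,
the variables $\langle v_a|T|v_b\rangle$ are uncorrelated, and $\sum_{a,b}q_{ab}\langle v_a|T|v_b\rangle$
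has
\begin{equation}\label{var}
\mbox{mean }\ d^{-1}\sum_aq_{aa}\Tr\Pi_aT,\qquad
\mbox{variance}\le d^{-2}\sum_{a,b}|q_{ab}|^2\|\Pi_aT\Pi_b\|_{HS}^2 .
\end{equation}

Let $U$ be block diagonal, with independent Haar unitary blocks, and independent of $H$. The matrix
$UHU^*$ has the law of $H$, and has the same $\lambda$ and $p$. So we may replace $W$ by $U^*WU$ without
changing the law of $(\lambda,p,\cC)$. Then
\[
\cC=\langle x|G|x\rangle,\qquad x=U^*WUu .
\]
We condition on $H$ and assume, as (\ref{small}) allows, that $\max_ap_a\le2$. The vectors $v_a=Ue_a$ are
independent and uniform in their blocks. Given these vectors, $U^*$ maps the complement of $v_a$ in
block $a$ onto the complement of $e_a$ by a uniformly distributed isometry. Hence $x=\alpha+x'$, where
\[
\alpha=\sum_a\alpha_ae_a,\qquad\alpha_a=\sum_b\psi_b\langle v_a|W|v_b\rangle,\qquad
x'=\sum_a\beta_a\omega_a .
\]
The numbers $\beta_a\ge0$ are functions of the $v_b$. The $\omega_a$ are independent uniform unit vectors
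in the blocks of $H'$, and are independent of the $v_b$.

Apply (\ref{var}) with $T=W$ and $q_{ab}=y_a\psi_b$, for arbitrary $y$. The diagonal blocks of $W$ are
traceless, so we get $\E\,\alpha\alpha^*\le C/N$, and in particular $\|\alpha\|^2=O_P(1/n)$. With $T=W^2$
and $q_{ab}=\psi_a\psi_b$ we get
\begin{equation}\label{norm}
\|x'\|^2=\|x\|^2-\|\alpha\|^2=\overline{sp}+O_P(N^{-1/2}).
\end{equation}
With $T=WP_aW$ we see that $L(\beta_a^2+|\alpha_a|^2)$ has mean $s_a+O(\|p-1\|_\infty)$ and variance at
most $C/n$. Since $L/n\to0$, it follows that
\begin{equation}\label{beta}
\max_a|L\beta_a^2-s_a|=o_P(1),\qquad\E\,xx^*\le C/N .
\end{equation}
The nonnegative variable $\langle x|G-G'|x\rangle$ thus has conditional mean at most $C\Tr(G-G')/N$. By
(\ref{small}), (\ref{norm}) and $G'\alpha=0$,
\begin{equation}\label{reduce}
\cC=\overline{sp}+\langle x'|G'-1|x'\rangle+o_P(N^{-1/3}).
\end{equation}

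Introduce independent radii $\rho_a$ such that $\gamma'=\sum_a\rho_a\omega_a$ is a standard Gaussian
vector in $\mathbb{C}^{N-L}$, and put $\tilde\beta_a=\rho_a\sqrt{s_a/N}$. By (\ref{beta}), the numbers
$q_{ab}=\beta_a\beta_b-\tilde\beta_a\tilde\beta_b$ are $o_P(1/L)$, uniformly in $a,b$. They are
independent of the $\omega_a$. Lemma \ref{edge} and (\ref{small}) give
\[
\sum_a|g_a'-1|=O_P(LN^{-1/3}),\qquad\|G'-1\|_{HS}=O_P(N^{2/3}).
\]
So (\ref{var}), with $d=n-1$, shows that replacing $\beta_a$ by $\tilde\beta_a$ changes (\ref{reduce}) by
$o_P(N^{-1/3})$. In other words,
\[
X_N=X_N'+o_P(1),\qquad X_N'=N^{-2/3}\langle\gamma'|\hat s^{1/2}(G'-1)\hat s^{1/2}|\gamma'\rangle .
\]

Complete $\gamma'$ to a standard Gaussian vector $\gamma\in\mathbb{C}^N$. The conditional mean of
$|X_N^0-X_N'|$ is at most $CN^{-2/3}(\Tr(G-G')+L)=o_P(1)$. Part (i) of the Theorem now follows from
Lemma \ref{edge}(ii).

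The pair $(\zeta_1,X_N')$ is a function of $\lambda$, $H'$ and the coordinates of $\gamma'$ in the basis
of Section 2.1. Those coordinates are independent of $H$. By Proposition \ref{gauss}, the pair is
asymptotically independent of $\phi$. Together with (\ref{linear}), this proves part (ii). \qed

\subsection{Towards GUE: bounded $\Lambda_N$}

By definition,
\begin{equation}\label{split}
c_N=X_N+\Lambda_N\sqrt K\,(\overline{sp}-1).
\end{equation}
Since $\sigma_N(s)$ is bounded, (\ref{linear}) shows that the second term is $O_P(\Lambda_N)$. It
vanishes identically if $s\equiv1$. Parts (a) and (b) of the Corollary therefore follow from the Theorem.

For GUE we have
\begin{equation}\label{GUE}
X_N^0=\sum_{j\ge2}\frac{\mathcal{E}_j}{\zeta_1-\zeta_j}-N^{1/3}+o_P(1),
\end{equation}
where the $\mathcal{E}_j$ are independent standard exponential variables, independent of $H$.
Consequently,
\[
\E e^{-i\omega X}=\lim_{N\to\infty}e^{i\omega N^{1/3}}\,\E_{GUE}\prod_{j\ge2}
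\frac{\lambda_1-\lambda_j}{\lambda_1-\lambda_j+i\omega N^{-2/3}} .
\]
Up to centring and reflection of the spectrum, this is the expression obtained in \cite{F} by treating
the eigenvectors as independent Gaussian vectors.

\subsection{Away from GUE: $\Lambda_N\to\infty$}

Now the second term in (\ref{split}) dominates, which gives part (c) of the Corollary. For its last
assertion, suppose that $\Lambda_N\not\to0$. Pass to a subsequence on which (b) or (c) applies with
$\sigma>0$. In case (b) the limit differs from $X$, as one sees from the characteristic functions near
zero. In case (c) the sequence $c_N$ is not tight. This completes the proof of the Corollary.

For the example (\ref{example}), expansion in the eigenvectors of $D$ gives
\[
\sigma_N^2(s)=\sum_{k<L,\ k\ {\rm odd}}\frac{1+\cos^2(\pi k/2L)}{2\,[L\sin(\pi k/2L)]^8}
\ \longrightarrow\ \frac{2^8}{\pi^8}\sum_{k\ {\rm odd}}\frac1{k^8}=\frac{17}{630}\qquad(L\to\infty).
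\]
The term $k=1$ is at least $\frac12(2/\pi)^8$ for every even $L$. Hence, for $N^{5/6}\ll n\ll N^{17/18}$,
\begin{equation}\label{final}
\left(\zeta_1,\ \frac{n^3}{N^{5/2}}\,(\cC-1)\right)\Rightarrow\left(\zeta,\ \sqrt{\frac{17}{630}}\ Z\right).
\end{equation}

The variable $X$ is neither Gaussian nor constant. To see this, remove the term $j=2$ from the sum in
(\ref{GUE}). What remains, and the gap $\zeta_1-\zeta_2$, are tight and independent of $\mathcal{E}_2$.
So $\PP(X\ge y)\ge C^{-1}e^{-Cy}$ for $y>0$. By convergence of types, no affine normalization of $\cC$ in
(\ref{final}) converges to $X$.

Finally, average the curvature distribution over all levels with $\zeta_j$ in a fixed bounded open
interval $I$, as in \cite{F}. The expected number of such levels is bounded, by (\ref{count}) below. The
extreme level is one of them with probability tending to $\PP(\zeta\in I)>0$. By (\ref{final}), a
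positive fraction of the averaged distribution escapes to infinity on the scale $N^{-1/3}$, whatever the
centring. So the averaged distribution has no limiting probability law on that scale.

\section*{\small Appendix A: Soft edge asymptotics of traces and of the reduced resolvent.}

The spectral decomposition of $S$ gives
\begin{equation}\label{heat}
|L(S^\ell)_{ab}-1|\le d_\ell=2\sum_{k=1}^{L-1}\cos^{2\ell}\frac{\pi k}{2L},\qquad
\sum_{\ell\ge0}d_\ell\le CL^2 .
\end{equation}
We use the following case of \cite[Theorem 1.3]{LZ}. Consider a centred complex Gaussian Hermitian
matrix with independent entries and a stochastic variance matrix $\mathsf P$. Suppose that for some
$\ell_N=o(N^{1/3})$, uniformly in $i,j$,
\[
\ell_N^{-1}\sum_{\ell=1}^{\ell_N}N(\mathsf P^\ell)_{ij}\le C,\qquad
\sup_{\ell\ge\ell_N}|N(\mathsf P^\ell)_{ij}-1|\to0 .
\]
Then any fixed number of the largest eigenvalues have the GUE limit law. By (\ref{K}) and (\ref{heat}),
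this applies to $H$ with $L^2\ll\ell_N\ll N^{1/3}$. Thus $(\zeta_1,\ldots,\zeta_m)$ converges in law to
the $m$ largest points of the Airy process, which are distinct. The same holds for $-H$.

The contribution of the remaining eigenvalues is controlled by the next lemma. Its proof follows the
diagram reduction of \cite{Ok,Sodin,LZ}. We write $\rho_{sc}$ for the semicircle law on $[-2,2]$.

\begin{lem}\label{traces}
Let $1\le k\le N^{2/3}$, let $R(y)=\sum_{j\le k}b_j(y/2)^j$ with $b_j\in[-1,1]$, and let
$f\in\mathbb{R}^L$. For large $N$,
\begin{equation}\label{tr1}
\E\Big|\Tr\hat fR(H)-N\overline f\int R\,d\rho_{sc}\Big|^2\le C\,\overline{|f|}^{\,2}\,(k+L^2\sqrt k)^2 .
\end{equation}
If $f$ is bounded and $\overline f=0$, then
\begin{equation}\label{tr2}
\E\Tr\big(\hat fR(H)\big)^2=o(N^{4/3}).
\end{equation}
\end{lem}

\begin{proof}
Consider $\E\Tr\hat fH^{j}$, ${\rm Cov}(\Tr\hat fH^{j_1},\Tr\hat fH^{j_2})$ and
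$\E\Tr\hat fH^{j_1}\hat fH^{j_2}$. Wick's formula writes them as sums over connected ribbon graphs with
$q=1,2,2$ labelled marks respectively, one for each $\hat f$. Give all edges length one, and attach at
each mark an edge of length zero ending in a marked leaf. A graph with $r$ independent cycles contributes
$N^{1-r}w$. Here $w$ is the average, over independent uniform block labels of the vertices, of the
product of $L(S^\ell)_{ab}$ over the edges and of $f_a$ over the marked leaves.

Delete unmarked leaves repeatedly. Then merge the two edges at each vertex of degree two, adding their
lengths, and split vertices of degree above three by edges of length zero. None of this changes $w$. The
case $q=1$, $r=0$ gives the semicircle term in (\ref{tr1}). In every other case we obtain a skeleton with
$q$ leaves, all other vertices trivalent, and $3r+2q-3$ edges. Cutting $r$ edges turns it into a plane
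tree, and there are at most $(2r-1)!!$ ways to glue the ends back. So the number of skeletons is at most
$C^{r+1}(r+1)^r$.

The original graph is determined by the skeleton, the lengths $\ell_e\ge0$, and the plane trees attached
at $2|\ell|+q$ corners, where $|\ell|=\sum_e\ell_e$. Its number of edges $E$ is at most $k$. For
$z=2\cosh\theta$, the generating function of plane trees with weight $z^{-2}$ per edge is
$ze^{-\theta}\le2$. Also $4^{-E}\le e^{k\theta^2}z^{-2E}$. Thus, for a given skeleton and given lengths,
\[
\sum_{\rm trees}4^{-E}\le2^qe^{k\theta^2}e^{-2\theta|\ell|}.
\]
We take $\theta^2=(r+1)/k$, which is at most $2$.

Choose a spanning forest of the skeleton with one marked leaf in each component. Bound the factors of the
other $r+q-1$ edges by $1+d_{\ell_e}$. The average over the forest is then $\overline{|f|}^{\,q}$. Summing
over the lengths with the help of (\ref{heat}), we bound the total contribution of graphs with $r$ cycles
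by
\begin{equation}\label{rank}
C^{r+1}\,\overline{|f|}^{\,q}\,N\theta^{3-2q}(1+L^2\theta)^{q-1}
\left[\frac{k^{3/2}}{N\sqrt{r+1}}+\frac{L^2k}{N}\right]^r .
\end{equation}
Here $k^{3/2}\le N$ and $L^2k/N\le K^{-1/3}\to0$. Hence the sum over $r\ge1$ is at most a constant times
the term $r=1$. Graphs contributing to the covariance have two faces, and so have $r\ge1$. This proves
(\ref{tr1}).

For (\ref{tr2}) we may take $k=\lfloor N^{2/3}\rfloor$. Then (\ref{rank}) is at most $N^{4/3}$ times a
fixed summable sequence in $r$, so it suffices to treat one skeleton. Write each edge factor as
$1+(L(S^\ell)_{ab}-1)$. The term with all factors equal to $1$ is $\overline f^{\,2}=0$, and therefore
$|w|\le C[\prod_e(1+d_{\ell_e})-1]$. The sum over the lengths gains a factor $O(L^2\theta)=o(1)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{edge}]
The bounds on $\zeta_1$ and $\|H\|$ follow from \cite{LZ}. Apply (\ref{tr1}) with $f=\one$ to the sum $R$
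of $(y/2)^j$ over even $j\in[k/2,k]$, where $k\ge2$. This polynomial is nonnegative, is at least $k/C$
for $|y|\ge2-1/k$, and has $\int R\,d\rho_{sc}\le Ck^{-1/2}$. We obtain
\begin{equation}\label{count}
\E\,\#\{j:|\lambda_j|\ge2-yN^{-2/3}\}\le Cy^{3/2}\qquad(y\ge1).
\end{equation}
Say that a sum over $j$ has a \emph{negligible tail} if the sum over $j>m$ tends to zero in probability
as $N\to\infty$ and then $m\to\infty$. By (\ref{count}),
\[
\E\sum_j\zeta_j^{-2}1_{\zeta_j<-y}\le Cy^{-1/2},\qquad\PP(\zeta_m\ge-y)\le Cy^{3/2}/m .
\]
Thus $\sum_j\zeta_j^{-2}$ and $\sum_{j\ge2}(\zeta_1-\zeta_j)^{-2}$ have negligible tails. In particular,
$\Tr G^2=O_P(N^{4/3})$.

Fix $t\in(0,1]$, let $k$ be the largest odd integer not exceeding $tN^{2/3}$, and put
\[
R_t(y)=\frac12\sum_{j<k}(y/2)^j=\frac{1-(y/2)^k}{2-y}>0 .
\]
Stirling's formula for the Catalan numbers gives
$N^{1/3}(1-\int R_t\,d\rho_{sc})\to\sqrt{2/(\pi t)}$. The eigenvalues of $N^{-2/3}(G-R_t(H))$ are
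\[
\eta_j=\frac{1_{j\ge2}}{\zeta_1-\zeta_j}-N^{-2/3}R_t(\lambda_j),
\]
where the first term is absent for $j=1$. For fixed $j$, the last term is
$(e^{t\zeta_j/2}-1)/\zeta_j+o_P(1)$.

We claim that $\sum_j|\eta_j|$ has a negligible tail. If $\zeta_j<-2|\zeta_1|$, then
\[
|\eta_j|\le2|\zeta_1|\zeta_j^{-2}+|\lambda_j/2|^k/|\zeta_j| .
\]
For $\lambda_j\ge0$ the last term is at most $Ct^{-1}\zeta_j^{-2}$. Its sum over $\lambda_j<0$ is at most
$N^{-2/3}\Tr|H/2|^k$. This tends to zero in probability, by the bound on $\|H\|$ and by (\ref{count}) with
$y=\log^2N$. The claim follows.

In particular, $\|G-R_1(H)\|_1=O_P(N^{2/3})$. Also, (\ref{tr1}) with $\hat f=LP_a$ gives
$\E|n^{-1}\Tr P_aR_1(H)-1|\le CN^{-1/3}$. These two bounds prove the estimate for $\sum_a|g_a-1|$, and
complete the proof of (i).

For (ii), put $s_{ij}=\langle u_i|\hat s|u_j\rangle$ and $\gamma_j=\langle u_j|\hat s^{1/2}|\gamma\rangle$.
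Equation (\ref{tr2}) with $f=s-1$ reads
\[
\E\sum_{i,j}R_1(\lambda_i)R_1(\lambda_j)|s_{ij}-\delta_{ij}|^2=o(N^{4/3}).
\]
Hence $s_{ij}\to\delta_{ij}$ in probability for fixed $i,j$. Given $H$, the $\gamma_j$ are Gaussian with
covariances $s_{ij}$. So any fixed number of them become independent standard Gaussian variables,
independent of the eigenvalues. Now write
\[
X_N^0=\sum_{j\ge2}\frac{|\gamma_j|^2-s_{jj}}{\zeta_1-\zeta_j}+\sum_js_{jj}\eta_j
+\left[N^{-2/3}\Tr\hat sR_t(H)-N^{1/3}\right]+O_P(N^{-1/6}).
\]
Both sums have negligible tails. For the first, this is because the conditional variance of the tail is
at most $C\sum_{j>m}(\zeta_1-\zeta_j)^{-2}$. By (\ref{tr1}), the bracket differs from $-\sqrt{2/(\pi t)}$
by at most $Ct+o(1)$ in root mean square.

Given $\epsilon>0$, choose $t$ small and then $m$ large. For large $N$, the law of $(\zeta_1,X_N^0)$ is
within L\'evy-Prokhorov distance $\epsilon$ of a law which depends only on $t$ and $m$. Thus these laws
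form a Cauchy sequence, and the limit is the same for any two admissible choices of block sizes and $s$.
\end{proof}

{\bf Note:} Similar renormalized sums over the Airy points of the orthogonal ensemble were constructed by
Landon and Sosoe \cite{LS} in their work on the spherical spin glass.

\section*{\small Appendix B: Gaussian asymptotics of the intensity distribution.}

Here we prove Proposition \ref{gauss}. By (\ref{schur}) we have $g_a'\le g_a$, $\Tr G'^2\le\Tr G^2$ and
$\sum_a(g_a-g_a')\le L\|G\|/n$. Lemma \ref{edge}(i) therefore shows that each of the quantities
\begin{equation}\label{good}
L^4|\lambda-2|,\qquad L\sum_a(g_a'-1)_+,\qquad\sum_a|g_a'-1|,\qquad L^2n^{-2}\Tr G'^2
\end{equation}
is $O_P(K^{-1/3})$. With probability tending to one, all four are at most $K^{-1/4}$. We fix such a pair
$(\lambda,H')$. The estimates below are uniform in this choice.

Define the reference law and the weight
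\[
\nu=\mu(d\phi)\,\PP_{\lambda,\phi}(dA,dY),\qquad F=J\left(\frac{\det M}{\det M_0}\right)^21_{M>0},
\]
where $M_0$ is (\ref{Mmean}) at $\phi=0$. By Proposition \ref{exact}, the true conditional law is
proportional to $\mathcal{D}\nu$, with $\mathcal{D}=e^{-n(\cA_\lambda-\cQ)}F$.

\paragraph{Elementary inequalities.}
We have $\tau_a\ge S_{aa}\ge\frac12$. Since $p$ is a ground state of energy zero,
\begin{equation}\label{pos}
D+\delta\ge0 .
\end{equation}
The vector $\delta$ changes sign, because $(p,\delta)=0$. Hence
\begin{equation}\label{osc}
\|\delta\|_\infty,\ \|\phi\|_\infty\le\max\phi-\min\phi\le\sqrt L\,\|\nabla\phi\| .
\end{equation}
We also have, for $h=\log p$,
\begin{equation}\label{ric}
0\le\overline\delta\le3L^2\|\phi\|_\infty^2,\qquad\|\nabla h\|_\infty^2\le4\|\delta\|_\infty .
\end{equation}
The first inequality follows by testing (\ref{pos}) on $\one$. For the second, let $y$ be a unit vector
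and $y_\perp$ its component in $\one^\perp$. Then
\[
(y,(D+\phi)y)\ge L^{-2}\|y_\perp\|^2-3\|\phi\|_\infty\|y_\perp\|\ge-3L^2\|\phi\|_\infty^2 ,
\]
and the minimum of the left side is $-\overline\delta$. For the third, put $w_a=p_{a+1}/p_a$ and
$w_0=w_L=1$, so that
\begin{equation}\label{ric2}
4\delta_a=w_a+w_{a-1}^{-1}-2 .
\end{equation}
If $w=w_a$ is the largest of these ratios, or $w=w_{a-1}$ is the smallest, then
$4\delta_a\ge w+w^{-1}-2\ge\log^2w$.

\paragraph{The determinant.}
At $\phi=0$, equations (\ref{Gamma}) and (\ref{Mmean}) give
\[
M_0[j]=\frac1{16}\sum_{a=1}^Lg_a'|j_a-j_{a-1}|^2+\frac14\sum_{a=1}^{L-1}(\lambda-g_a'-g_{a+1}')|j_a|^2 .
\]
By (\ref{good}), $g_a'\to1$ uniformly, and the negative parts of the coefficients in the second sum add
up to $o(1/L)$. Since $\max_a|j_a|^2\le L\sum_a|j_a-j_{a-1}|^2$, we get for large $N$
\begin{equation}\label{M0}
M_0\ge\tfrac1{20}\nabla\nabla^*,\qquad\max_{a,b}|(M_0^{-1})_{ab}|\le20L .
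\end{equation}

Suppose that $\|\delta\|_\infty\le1$, and put $\kappa=L^2\|\delta\|_\infty$. By (\ref{ric}) and
(\ref{ric2}),
\[
\log t_a=O(\|\delta\|_\infty^{1/2}),\qquad\log(t_a/t_{a-1})=O(\|\delta\|_\infty).
\]
The matrix $\tau+S$ is diagonally dominant with margin $\frac12$, so (\ref{xi}) gives
$\xi_a=\frac12+O(\|\delta\|_\infty)$. It follows that the off-diagonal entries of $M_\phi-M_0$ are
$O(\|\delta\|_\infty)$. In the $a$-th diagonal entry the powers of $t_a$ occur in pairs $t_a^{\pm2}$ and
$t_a^{\pm6}$. This entry is therefore $O(\|\delta\|_\infty+|g_a'-g_{a+1}'|\,\|\delta\|_\infty^{1/2})$.
Summing the moduli of all entries and using (\ref{M0}), we find
\begin{equation}\label{drift}
\|M_0^{-1/2}(M_\phi-M_0)M_0^{-1/2}\|_1\le C(\kappa+\sqrt\kappa).
\end{equation}
By (\ref{ric}) we also have $\|h\|_\infty\le2\sqrt\kappa$, and thus $|\log J|\le C(\kappa+\sqrt\kappa)$.

Consider next the fluctuation $\Xi=M_0^{-1/2}(M-M_\phi)M_0^{-1/2}$ under $\PP_{\lambda,\phi}$. The part
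coming from $A$ has trace norm at most $20L\sum_a|A_{a,a+1}-\E A_{a,a+1}|$. The rows $z_i$ of
$\tilde YM_0^{-1/2}$ are independent, and by (\ref{Gamma}) and (\ref{M0}),
\begin{equation}\label{rows}
\E\|z_i\|^2\le CL/n .
\end{equation}
For the part of $\Xi$ coming from $\tilde Y$, Wick's formula bounds the mean squares of both the trace and
the Hilbert-Schmidt norm by $\sum_{i,j}|G_{ij}'|^2\,\E\|z_i\|^2\,\E\|z_j\|^2$. Altogether,
\begin{equation}\label{noise}
\E\|\Xi\|_{HS}^2+\E(\Tr\Xi)^2\le C\left(L^4/n+L^2n^{-2}\Tr G'^2\right)=o(1).
\end{equation}
The variable $\Tr\Xi$ is a centred Gaussian polynomial of degree at most two, so (\ref{noise}) implies
$\E e^{4\Tr\Xi}\le2$ for large $N$. Since $\det(1+T)\le e^{\Tr T}$ whenever $1+T\ge0$,
\begin{equation}\label{F}
F\le\exp\left[C(\kappa+\sqrt\kappa)+2\Tr\Xi\right].
\end{equation}
Moreover, if $\kappa\to0$, then (\ref{drift}) and (\ref{noise}) show that $F\to1$ in probability and that
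$M\ge\frac12M_0$ with probability tending to one.

\paragraph{Large fields.}
Put $x_a=\tau_a^{-1/2}\in(0,\sqrt2]$. The variational inequality
$(\one,\xi)\ge(\one,x)-\frac14(x,(\tau+S)x)$ and (\ref{xi}) give
\[
\cA_2\ge(x,Dx)+\sum_a\Phi(x_a),\qquad\Phi(x)=-2\log x+4x-3-x^2 .
\]
We have $\Phi(1)=0$ and $\Phi'(x)=-2(1-x)^2/x$. Hence $\Phi\ge0$ on $(0,1]$, and
$\Phi(x)\ge-\frac23(x-1)^3$ for $x\ge1$. Test (\ref{pos}) on $y=(x-1)_+$. Since
$1-(1+y)^{-2}\ge y$ for $0\le y\le\sqrt2-1$, we get $\sum_ay_a^3\le(y,Dy)\le(x,Dx)$. Therefore
\begin{equation}\label{coercive}
\cA_2\ge\tfrac13(x,Dx)+\sum_{a:\,x_a<1}\Phi(x_a).
\end{equation}
This has three consequences.
\begin{itemize}
\item One always has $\sum_a(\log\tau_a)_+\le\cA_2+3L$.
\item If $\|\delta\|_\infty\le1$, then $\cA_2\ge C^{-1}\|\nabla\phi\|^2$.
\item If $\|\delta\|_\infty>1$, then $\min x\le2^{-1/2}$ and $\max x\ge1$, so $\cA_2\ge1/(CL)$.
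\end{itemize}
Jensen's inequality gives $\sum_a\log\tau_a\ge0$. We also have $\sum_a\log\tau_a\le CL^4\cA_2$. When
$\|\delta\|_\infty\le1$, this follows from $\sum_a\log\tau_a\le L\overline\delta$, (\ref{osc}), (\ref{ric})
and the second consequence. Otherwise it follows from the first and the third. Since
\[
\cA_\lambda=\tfrac{\lambda^2}4\cA_2+\left(1-\tfrac{\lambda^2}4\right)\sum_a\log\tau_a ,
\]
(\ref{good}) yields $\cA_\lambda\ge\frac12\cA_2$ everywhere.

Let $\Omega=\{\|\nabla\phi\|^2\le Ln^{-1}\log^2N\}$. The mean of $\|\nabla\phi\|^2$ under $\mu$ is at most
$8L/n$, so $\mu(\Omega)\to1$. If $\|A\|\le3$ and $M>0$, then $0\le\cL\le\lambda-A\le6$, which gives
$\det M\le6^L$. Further,
\[
\det M_0\ge N^{-CL},\qquad\int e^{-n\cQ}d\phi\ge N^{-CL},\qquad J\le C^Le^{\cA_2}.
\]
The set $\{\|\delta\|_\infty\le1\}$ has volume at most $C^L$. The set $\{\cA_2\le b\}$ has volume at most
$C^Le^{L(b+3L)}$, because $\|\phi\|_\infty\le\max\tau\le e^{b+3L}$ on it. Treating
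$\|\delta\|_\infty\le1$ and $\|\delta\|_\infty>1$ separately, we obtain
\begin{equation}\label{outside}
\int_{\Omega^c\cap\{\|A\|\le3\}}\mathcal{D}\,d\nu\le
N^{CL}\left(e^{-L\log^2N/C}+e^{CL^2-n/(CL)}\right)\to0 .
\end{equation}

\paragraph{Small fields.}
Put $\varrho=\sqrt{n/L}\,\|\phi\|_\infty$, so that $\kappa\le2\varrho K^{-1/2}$. On $\Omega$ we have
$\|\delta\|_\infty\le Ln^{-1/2}\log N\to0$. Expand (\ref{action}) in powers of $\delta$, using
$(1+S)^{-1}=\frac12+\frac12(1+S)^{-1}D$. This gives
\[
\cA_2=\cQ+\frac1{12}\sum_a\delta_a^3+O\left(\sqrt L\,\|\delta\|_\infty^2\|\nabla\phi\|+L\|\delta\|_\infty^4\right).
\]
By (\ref{ric}) we also have $|\cA_\lambda-\cA_2|\le C|\lambda-2|L^3\|\phi\|_\infty^2$. Since
$L^4/n=(KL)^{-1}\le N^{-1/6}$, it follows that, uniformly on $\Omega$,
\begin{equation}\label{cubic}
n(\cA_\lambda-\cQ)=\frac n{12}\sum_a\delta_a^3+o(1)\varrho^2,\qquad
n\sum_a|\delta_a|^3\le C\varrho^3K^{-1/2}.
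\end{equation}

The covariance of $\mu$ is at most $2(nD)^{-1}$. The latter is the covariance of a Gaussian random walk
with step variance $8/n$, centred by its spatial mean. Hence $\varrho$ has bounded mean under $\mu$. Thus
$\kappa=O_P(K^{-1/2})$ and $\mathcal{D}1_\Omega\to1$ in $\nu$-probability.

To obtain convergence in the mean, we need a lower bound on the cubic term. For a suitable $C$, the set
$\{\|\phi\|_\infty\le C\sqrt{L/n}\}$ has $\mu$-measure at least $\frac12$. Let $r$ be the distance from
$\phi$ to this set in the norm $\sqrt{2n\cQ}$. The Gaussian isoperimetric inequality \cite{Borell} gives
$\mu(r>b)\le e^{-b^2/2}$ for $b>0$. We can write
\[
\phi=\chi+\epsilon,\qquad\overline\chi=0,\qquad2n\cQ(\chi)=r^2,\qquad\|\epsilon\|_\infty\le C\sqrt{L/n}.
\]
Then $n(\chi,D\chi)\le2r^2$ and $\varrho\le C(1+r)$. Test (\ref{pos}) on
$\delta-\epsilon=\chi+\overline\delta$. This gives $\sum_a\delta_a(\delta_a-\epsilon_a)^2\ge-(\chi,D\chi)$,
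and therefore
\[
\frac n{12}\sum_a\delta_a^3\ge-\frac{r^2}6+\frac n{12}\sum_a\delta_a\epsilon_a(2\delta_a-\epsilon_a)
\ge-\frac{r^2}6-CK^{-1/2}(1+r)^2 .
\]
Combining this with (\ref{F}) and (\ref{cubic}), we get
\[
\mathcal{D}1_\Omega\le1_\Omega\exp\left[r^2/6+o(1)(1+r^2)+2\Tr\Xi\right].
\]
The right side has a bounded second moment under $\nu$. Hence
\begin{equation}\label{inside}
\int|\mathcal{D}1_\Omega-1|\,d\nu\to0 .
\end{equation}

\paragraph{End of the proof.}
By (\ref{outside}) and (\ref{inside}), the true law of $(\phi,A,Y)$, conditioned on $(\lambda,H')$ and on
the event $\Omega\cup\{\|A\|\le3\}$, is within $o(1)$ of $\nu$ in total variation. That event contains
$\{\|H\|\le3\}$, so its true probability tends to one. After averaging over $(\lambda,H')$, we may thus
replace the true conditional law by $\nu$ at a cost $o(1)$ in total variation. This proves the first
assertion of Proposition \ref{gauss}, and it remains to check (\ref{small}) under $\nu$.

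The first two bounds in (\ref{small}) follow from $\kappa=O_P(K^{-1/2})$ and
$\|h\|_\infty\le2\sqrt\kappa$. For the third, (\ref{schur}) and (\ref{M}) give
\[
\Tr(G-G')=\Tr M^{-1}(BB^*)^{-1}+\|G'\tilde YM^{-1/2}\|_{HS}^2 .
\]
With probability tending to one, $M\ge\frac12M_0$ and $\frac12\le p\le2$. Since
$B=\diag((p_ap_{a+1})^{1/4})\,\nabla\,p^{-1/2}$, we then have $\|(BB^*)^{-1}\|\le CL^2$. By (\ref{M0}) the
first term is $O_P(L^4)$. By (\ref{rows}) the second is $O_P(Ln^{-1}\Tr G'^2)=O_P(L^2N^{1/3})$. Both are
$o_P(N^{2/3})$ by (\ref{K}). \qed

\end{document}
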